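# Approximate Physical Realization of Causal Quantum Input-Output Maps by Cascades of Open Two-Level Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent feedback controller has to be built as a quantum device. Physical realizability conditions tell when a stochastic equation comes from a Hamiltonian and coupling operators, but general theorems on assembling such a system from elementary components have been confined to the linear case. This paper gives a nonlinear synthesis theorem. The only component is a resonantly driven two-level atom with constant parameters, started in its ground state, and the only interconnection is the cascade. On a finite time horizon, a quantum channel on finitely many boson fields is a limit of such cascades, in trace norm for each input state, if and only if it is causal. Consequently, every adapted output field that preserves the canonical commutation relations, in continuous Weyl form, is a limit in distribution of cascade outputs. The approximation of channels survives instantaneous feedback: for plants with bounded operators and bounded finite-horizon costs, cascades come arbitrarily close to the performance of any coherent controller. No bound is obtained on the number of atoms or on their coupling strengths.

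## I. Introduction

Coherent feedback control raises two questions: which systems quantum mechanics allows, and how an allowed system can be built. The first is the question of *physical realizability*, answered for linear quantum stochastic differential equations (QSDEs) in [14]. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [6] treated one open two-level system, related its realizability to the preservation of commutation relations, and proposed multi-spin systems as the next case. Conditions for $n$-level systems [7] and for nonlinear oscillators [9] followed. Each of these tests a state equation whose algebra of variables is given in advance.

The second question is that of *network synthesis*. Linear systems can be assembled from one-mode oscillators by cascading and direct interactions [18]. At the input-output level, cascading alone suffices for passive linear systems [16], [20] and for generic linear systems [17]. No analogous theorem appears to be available for nonlinear systems. Particular photonic gates have been designed from two-level scatterers and additional active optics [21]. Universality theorems for quantum reservoirs [4], [8] concern classical signals. The universality of impurity models [1] concerns computations whose program is carried by incoming wave packets.

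This paper shows that the two-level systems of [6] answer both questions, in an approximate sense and on a finite horizon. The main result, Theorem 1, states that the limits of cascades of driven two-level atoms are exactly the causal channels. No oscillators, auxiliary fields, direct interactions, measurements, internal loops or time-dependent parameters are used. The target need not be linear, Markovian or finite-dimensional. Unlike the linear cascade theorems, the result is not exact, and it cannot be. Chains of driven atoms on a one-way field are a standard model [22], and short ones have been built [23].

The difficulty is that no atom can influence its predecessors, while the target may have arbitrary internal feedback. The proof therefore keeps the state of the target in the field. Rabi oscillations supply a clock, weakly coupled atoms move and mix pulses, and strongly coupled atoms supply a nonlinearity. Several ideas are borrowed: that many weakly coupled atoms form a linear medium [12], that two-level scattering can be combined with mode-selective linear operations [21], the Zeno gate [10], the toy Fock space [2], and the factorization of causal channels in discrete time [5], [15].

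Section II sets out the model. Section III derives the elementary operations that cascades can perform, and Section IV proves the synthesis theorem. Section V relates it to commutation relations, Section VI treats feedback loops, and Section VII concludes.

## II. Cascades of Open Two-Level Quantum Systems

Fix a horizon $T<\infty$ and a number of fields $m\ge1$. Hilbert spaces are separable, and inner products are antilinear in the first argument. Let $\mathfrak k=L^2([0,T];\mathbb C^m)$, and let $\mathfrak F=\Gamma(\mathfrak k)$ be its boson Fock space. For $E\subset[0,T]$, write $P_E$ for multiplication by the indicator of $E$, and put $\mathfrak k_E=P_E\mathfrak k$ and $\mathfrak F_E=\Gamma(\mathfrak k_E)$. Then $\mathfrak F=\mathfrak F_E\otimes\mathfrak F_{E^c}$.

The exponential vectors satisfy $\langle e(g),e(f)\rangle=e^{\langle g,f\rangle}$. The vacuum is $\Omega=e(0)$, and $a^\dagger(f)$ is the creation operator. The Weyl operators $D(u)e(f)=e^{-\|u\|^2/2-\langle u,f\rangle}e(f+u)$ obey the canonical commutation relations
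$$D(u)D(v)=e^{-i\,\mathrm{Im}\langle u,v\rangle}D(u+v).\tag{1}$$

An open system on a Hilbert space $\mathfrak h$ has coupling operators $L=(L_1,\dots,L_m)$ and a Hamiltonian $\mathcal H$, taken to be bounded and piecewise continuous in time. It evolves by
$$dU=\Big(\sum_j\big(L_j\,dW_j^\dagger-L_j^\dagger\,dW_j-\tfrac12L_j^\dagger L_j\,dt\big)-i\mathcal H\,dt\Big)U,\qquad U(0)=I.\tag{2}$$

Three facts from [13], [19] will be used. First, the solution is unique and unitary, and $U(t)=U(t,s)U(s)$ with $U(t,s)$ acting on $\mathfrak h\otimes\mathfrak F_{[s,t]}$. Second, for bounded $f,g$ one has $\langle\xi'\otimes e(g),U(t)\,\xi\otimes e(f)\rangle=e^{\langle g,f\rangle}\langle\xi',y(t)\rangle$, where
$$\dot y=\Big(\sum_j\big(\bar g_jL_j-f_jL_j^\dagger-\tfrac12L_j^\dagger L_j\big)-i\mathcal H\Big)y,\qquad y(0)=\xi.\tag{3}$$
Third, if $X$ is adapted and $Q$ is $W_j$, $W_j^\dagger$ or time, then
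$$\Big\|\int_0^tX\,dQ\;\xi\otimes e(f)\Big\|^2\le C\int_0^t\|X(s)\,\xi\otimes e(f)\|^2ds,\tag{4}$$
where $C$ depends only on $T$ and a bound for $\|f\|_\infty$.

A *channel* is a completely positive, trace-preserving map on trace class operators. For an isometry $V$, write $\mathrm{Ad}\,V$ for the channel $\rho\mapsto V\rho V^\dagger$. The input-output channel of (2), with initial vector $\xi$, is
$$\Phi(\rho)=\mathrm{Tr}_{\mathfrak h}\big[U(T)\,(|\xi\rangle\langle\xi|\otimes\rho)\,U(T)^\dagger\big].\tag{5}$$
It gives the complete state of the output field for every state of the input field.

The notation $\Phi_n\to\Phi$ means that $\|\Phi_n(\rho)-\Phi(\rho)\|_1\to0$ for every $\rho$. This convergence is metrizable. Since channels are contractions, it is enough to check it on a total set, such as the operators $\rho_{f,g}=|e(f)\rangle\langle e(g)|$ with $f,g$ continuous. For the same reason, it is preserved by composition and by tensoring with the identity of another system.

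**Definition 1.** A channel $\Phi$ on $\mathfrak F$ is *causal* if, for every $t$, its dual $\Phi^*$ maps $B(\mathfrak F_{[0,t]})\otimes I$ into itself.

In words, the output up to time $t$ depends only on the input up to time $t$. The channel (5) is causal, because $U(T)^\dagger XU(T)=U(t)^\dagger XU(t)$ for $X\in B(\mathfrak F_{[0,t]})$.

Now let $\mathfrak h=\mathbb C^2$, with ground state $|0\rangle$, excited state $|1\rangle$, $\sigma_-=|0\rangle\langle1|$ and $\sigma_+=\sigma_-^\dagger$. Fix any $\beta_0>0$. An *atom* is a system with constant parameters
$$L_j=\lambda_j\sigma_-,\qquad \mathcal H=i\beta(\sigma_+-\sigma_-),\qquad \xi=|0\rangle,\qquad \lambda\in\mathbb C^m,\quad0\le\beta\le\beta_0.\tag{6}$$
For $m=1$ this is the physically realizable system of [6] with $\Lambda=\frac\lambda2(1,-i,0)$ and $\alpha=(0,-\beta,0)$.

A *cascade* consists of finitely many atoms, each fed by the output of the previous one. Its evolution is $U_N(t)\cdots U_1(t)$. This solves (2) with the series product parameters [11]
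$$L_j=\sum_kL_j^{(k)},\qquad \mathcal H=\sum_k\mathcal H^{(k)}+\sum_{k>l}\sum_j\mathrm{Im}\big(L_j^{(k)\dagger}L_j^{(l)}\big),$$
and its channel is the composition $\Phi_N\cdots\Phi_1$ of the channels of the atoms. The problem, solved in Section IV, is to determine the limits of these channels.

## III. Notation and Elementary Operations

Let $\mathcal S$ be the closure of the set of channels of cascades. It is closed under composition.

A contraction $A$ between one-particle spaces defines the passive linear channel
$$\Pi_A(\rho_{f,g})=e^{\langle g,f\rangle-\langle Ag,Af\rangle}\rho_{Af,Ag}.\tag{7}$$
It is obtained by second quantizing the isometry $f\mapsto Af\oplus(I-A^\dagger A)^{1/2}f$ and tracing out the second factor. One has $\Pi_A\Pi_B=\Pi_{AB}$, and $\Pi_{A_n}\to\Pi_A$ if $A_n\to A$ strongly. Hence the set
$$\mathcal K=\{A:\ A\text{ is a contraction on }\mathfrak k\text{ and }\Pi_A\in\mathcal S\}$$
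is closed under products and strong limits. For $v\in\mathfrak k$, define
$$(K_vf)(t)=v(t)\int_0^tv(s)^\dagger f(s)\,ds,\qquad\text{so that}\qquad K_v+K_v^\dagger=|v\rangle\langle v|.\tag{8}$$

**Lemma 1.**

i. $\mathrm{Ad}\,D(u)\in\mathcal S$ for every $u\in\mathfrak k$.

ii. If $v(t)=\lambda e^{i\theta(t)}$ with $\lambda\in\mathbb C^m$ and $\theta$ a real step function, then $e^{-sK_v}\in\mathcal K$ for all $s\ge0$.

*Proof:* Consider a two-level system with $\mathcal H=0$ and $L_j=\varepsilon\ell_j(t)$. Put $\Xi(t)=\sum_j\int_0^t(\ell_j\,dW_j^\dagger-\ell_j^\dagger\,dW_j)$. Iterating (2), and bounding the remainder by (4) and unitarity, gives
$$U(T)=I+\varepsilon\,\Xi(T)+\varepsilon^2\int_0^T\Big(d\Xi\;\Xi-\tfrac12\sum_j\ell_j^\dagger\ell_j\,dt\Big)+O(\varepsilon^3)\tag{9}$$
on $|0\rangle\otimes e(f)$. This estimate and those below are uniform for $f,g$ in bounded subsets of $L^\infty$. The channel $\Phi_\varepsilon$ of this system has Kraus operators $V_0,V_1$ defined by $U(T)(|0\rangle\otimes\phi)=|0\rangle\otimes V_0\phi+|1\rangle\otimes V_1\phi$. Powers of channels will be compared through
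$$\Phi^N-\Psi^N=\sum_{k=0}^{N-1}\Phi^{N-1-k}(\Phi-\Psi)\Psi^k.\tag{10}$$

For (i), take the atom with parameters $(\varepsilon\lambda,\beta)$. Replacing $U(t)$ by $e^{i\mathcal Ht}U(t)$ does not change its channel, and gives the form above with $\ell_j=\lambda_je^{i\mathcal Ht}\sigma_-e^{-i\mathcal Ht}$. Here $\langle0|\ell(t)|0\rangle=u(t):=\frac12\lambda\sin2\beta t$. By (9),
$$V_0e(f)=D(\varepsilon u)e(f)+O(\varepsilon^2),\qquad V_1e(f)=O(\varepsilon).$$
Thus $\Phi_\varepsilon-\mathrm{Ad}\,D(\varepsilon u)$ is $O(\varepsilon^2)$ on $\rho_{f,g}$. Take $\varepsilon=1/N$. The first $N$ powers of $\mathrm{Ad}\,D(u/N)$ send $\rho_{f,g}$ to bounded multiples of operators $\rho_{f',g'}$ with $f',g'$ uniformly bounded. So (10) gives $\Phi_{1/N}^N\to\mathrm{Ad}\,D(u)$.

The set of $u$ with $\mathrm{Ad}\,D(u)\in\mathcal S$ is closed under sums and limits. The functions $\sin2\beta t$, $0\le\beta\le\beta_0$, are total in $L^2[0,T]$, because the sine transform of a function on $[0,T]$ is entire and determines the function. Since $\lambda$ is arbitrary, (i) follows.

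For (ii), assume $\lambda\ne0$ and let $U$ belong to the atom $(\lambda,0)$. Let $u=-\lambda b(t)/|\lambda|^2$, where $b$ is a complex step function. Conjugation by $D(u)$ replaces $f,g$ in (3) by $f+u,g+u$. Therefore $D(u)^\dagger U(T)D(u)$ is the evolution with the same coupling and with Hamiltonian $i(b(t)\sigma_+-\bar b(t)\sigma_-)$. By (i), its channel is in $\mathcal S$.

Let $b$ consist of finitely many pulses of height $\pi e^{i\varphi}/2\delta$ and duration $\delta$. As $\delta\to0$, each pulse acts in (3) as the instantaneous unitary $e^{i\varphi}\sigma_+-e^{-i\varphi}\sigma_-$. The evolutions converge weakly to the evolution with these unitaries inserted. The limit is unitary, so they converge strongly. Two successive pulses give any diagonal unitary up to a phase, and conjugation by a diagonal unitary multiplies $\sigma_-$ by a phase that can be chosen freely. Moving the inserted unitaries to time $T$, where they do not affect (5), shows that the system with $L_j=v_j(t)\sigma_-$ and $\mathcal H=0$ has its channel in $\mathcal S$.

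The same holds with $\varepsilon v$ in place of $v$. For $\ell_j=v_j\sigma_-$, (9) gives
$$V_0e(f)=e(f)-\varepsilon^2a^\dagger(K_vf)e(f)+O(\varepsilon^3),\qquad V_1e(f)=-\varepsilon\langle v,f\rangle e(f)+O(\varepsilon^3).$$
With $A=e^{-\varepsilon^2K_v}$, it follows from (7) and (8) that
$$\Phi_\varepsilon(\rho_{f,g})=\big(1+\varepsilon^2\langle g,v\rangle\langle v,f\rangle\big)\rho_{Af,Ag}+O(\varepsilon^3)=\Pi_A(\rho_{f,g})+O(\varepsilon^3).$$
Since $K_v$ is bounded on $L^\infty$, (10) applies as before with $\varepsilon^2=s/N$. The total error is $O(N^{-1/2})$, which proves (ii). ∎

An operator $A$ on $\mathfrak k$ is called *causal* if $P_{[0,t]}A=P_{[0,t]}AP_{[0,t]}$ for all $t$.

**Lemma 2.**

i. If $R$ is a causal contraction, then $e^{s(R-I)}\in\mathcal K$ for all $s\ge0$.

ii. If $(R_s)_{s\ge0}$ is a strongly continuous semigroup of causal contractions, then $R_1\in\mathcal K$.

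*Proof:* Let $\mathcal G$ be the set of bounded $K$ with $e^{-sK}\in\mathcal K$ for all $s\ge0$. It is a convex cone by the Lie product formula, and it is closed under strong limits of bounded sequences. Suppose first that $m=1$.

Let $v$ be a step function with $|v|\le1$, and take a fine partition on whose cells $v$ is constant. On each cell, write $v$ as the midpoint of two numbers of modulus one, and choose one of them by an independent fair coin. This gives a random step function $w$ with $|w|=1$. By Lemma 1, the finite average $\mathbb E K_w$ is in $\mathcal G$. Its kernel is bounded by one, and agrees with that of $K_v$ unless both arguments lie in the same cell. Refining the partition gives $K_v\in\mathcal G$. By scaling and continuity, $K_v\in\mathcal G$ for all $v\in\mathfrak k$.

Next, let $K$ be causal and Hilbert–Schmidt, with $K+K^\dagger\ge0$. The spectral theorem gives $K+K^\dagger=\sum_i|v_i\rangle\langle v_i|$ in Hilbert–Schmidt norm. Restricting the kernels to $s<t$ gives $K=\sum_iK_{v_i}$. Hence $K\in\mathcal G$.

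Define $Z_nx=y$ by $\dot y=n(x-y)$, $y(0)=0$. The operators $Z_n$ are causal Hilbert–Schmidt contractions, and $Z_n\to I$ strongly. Moreover,
$$\|x\|^2-\|2y-x\|^2=4\,\mathrm{Re}\langle y,x-y\rangle=\tfrac2n|y(T)|^2\ge0.$$
So $2Z_n-I$ and its adjoint are contractions. Equivalently, both $\|Z_nx\|^2$ and $\|Z_n^\dagger x\|^2$ are at most $\mathrm{Re}\langle x,Z_nx\rangle$. It follows that
$$\mathrm{Re}\langle x,(Z_n-Z_nRZ_n)x\rangle\ge\mathrm{Re}\langle x,Z_nx\rangle-\|Z_n^\dagger x\|\,\|Z_nx\|\ge0.$$
Thus $Z_n-Z_nRZ_n\in\mathcal G$, and its strong limit $I-R$ is in $\mathcal G$. This is (i).

For (ii), use Hille's exponential formula. If $\nu$ is a Poisson variable of mean $n$, then $e^{n(R_{1/n}-I)}=\mathbb E R_{\nu/n}$, which tends strongly to $R_1$.

Finally, let $m>1$. Apply the case $m=1$ to the single field along a unit vector $\lambda\in\mathbb C^m$. By (ii), $\mathcal K$ contains multiplication by $\exp(i\theta(t)\lambda\lambda^\dagger)$ for each real step function $\theta$. Taking products, it contains multiplication by every step function $w$ with values in the unitary $m\times m$ matrices. Since $wK_vw^\dagger=K_{wv}$, one obtains $K_v\in\mathcal G$ for all vector step functions, and then for all $v\in\mathfrak k$. The rest of the argument is unchanged. ∎

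A *window* is a finite union of intervals of positive length. Null sets are ignored, and $E<E'$ means $\sup E\le\inf E'$. Put $\chi_E=|E|^{-1/2}1_E$. The next lemma transfers a signal to a later window by an arbitrary contraction, using a workspace $J$ and leaving all other times untouched.

**Lemma 3.** Let $E<J<E'$ be windows and let $O=(E\cup J\cup E')^c$. For every contraction $A:\mathfrak k_E\to\mathfrak k_{E'}$, one has $AP_E+P_O\in\mathcal K$.

*Proof:* Three operations will be combined.

*Erasure.* Every $P_G$ is in $\mathcal K$, being the limit of $e^{s(P_G-I)}$ as $s\to\infty$.

*Transport.* Let $G<G'$ be windows. Map $G$ onto $[0,1]$ and $G'$ onto $[1,2]$, increasingly and with constant slope on each window. This identifies $\mathfrak k_{G\cup G'}$ unitarily with $L^2([0,2];\mathbb C^m)$. The truncated right shifts on that space, extended by the identity outside $G\cup G'$, form a semigroup as in Lemma 2(ii). So $\mathcal K$ contains an operator that sends $\chi_Gz$ to $\chi_{G'}z$ for all $z\in\mathbb C^m$ and is the identity outside $G\cup G'$.

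*Mixing.* Let $b$ be an $md\times md$ matrix with $b+b^\dagger\le0$. Divide an interval of $J$ into $n^2$ equal cells, and each cell into $d$ equal subcells. Let $J_k$ be the union of the $k$th subcells. The one-particle space of the interval is $\mathbb C^{n^2}\otimes\mathbb C^{md}\otimes L^2(\text{subcell})$. On it put $R=S\otimes e^{b/n}\otimes I$, where $S$ is the truncated shift to the next cell, and put $R=I$ elsewhere. Then $R$ is a causal contraction, so $e^{n(R-I)}\in\mathcal K$. On the interval,
$$e^{n(R-I)}=\mathbb E\big[S^\nu\otimes e^{\nu b/n}\otimes I\big],$$
with $\nu$ Poisson of mean $n$. The operator $S^\nu$ moves the constant unit vector by at most $\sqrt\nu/n$, and $\mathbb E|\nu/n-1|\le n^{-1/2}$. Hence, on the $md$-dimensional space spanned by the $\chi_{J_k}z$, the operator $e^{n(R-I)}$ differs from $e^b$ by at most $(1+\|b\|)n^{-1/2}$.

Now divide $E$ into $d=2^r$ consecutive windows $E_k$ of equal measure, and divide $E'$ in the same way. Let $c$ be the matrix of the compression of $A$ to the spans of the $\chi_{E_k}z$ and of the $\chi_{E'_k}z$. Approximate $c$ by an invertible contraction. By polar decomposition, the latter is $e^{b_2}e^{b_1}$ with $b_i+b_i^\dagger\le0$.

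Apply in order $P_{E\cup O}$, the transports $E_k\to J_k$, the two mixers, and the transports $J_k\to E_k'$. The product is in $\mathcal K$, is the identity on $\mathfrak k_O$, and vanishes on $\mathfrak k_{J\cup E'}$. On the span of the $\chi_{E_k}z$ it can be made to differ from $c$ by at most $1/r$. These spans increase to a dense subspace of $\mathfrak k_E$, and likewise for $E'$. So the products converge strongly to $AP_E+P_O$ as $r\to\infty$. ∎

Let $\mathfrak M_p=\Gamma(\mathbb C^p)$ be the space of $p$ modes. A *register* in a window $E$ is an isometry $\iota:\mathbb C^p\to\mathfrak k_E$. Given a channel $\Psi$ from $\mathfrak M_p$ to $\mathfrak M_q$, windows $E<J<E'$, and registers $\iota$ in $E$ and $\iota'$ in $E'$, define
$$\widehat\Psi=(\Pi_{\iota'}\Psi\,\Pi_{\iota^\dagger})\otimes\mathrm{id}\qquad\text{on }\mathfrak F_{E\cup J\cup E'}\otimes\mathfrak F_O.\tag{11}$$
Here both registers are regarded as maps into $\mathfrak k_{E\cup J\cup E'}$. Thus $\widehat\Psi$ reads $\iota$, applies $\Psi$, writes the result in $\iota'$, and resets all other modes of the three windows to the vacuum. Call $\Psi$ *implementable* if $\widehat\Psi\in\mathcal S$ for every choice of windows and registers.

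**Lemma 4.** The channels $\Pi_c$, for contraction matrices $c$, and the displacements $\mathrm{Ad}\,D(z)$ are implementable. Implementability is preserved by limits, by composition, and by tensoring with the identity on finitely many modes.

*Proof:* For $\Pi_c$, use Lemma 3 with $A=\iota'c\,\iota^\dagger$. For a displacement, implement the identity and then apply $\mathrm{Ad}\,D(\iota'z)$. Limits are immediate from (11).

For a composition, split $J$ into $J_1<J_2<J_3$. Use the triples $(E,J_1,J_2)$ and $(J_2,J_3,E')$ in turn, with a common register in $J_2$.

For $\Psi\otimes\mathrm{id}$, split $J$ into $J_1<\dots<J_6$. Implement the identity on $(E,J_1,J_2\cup J_5)$, placing the arguments of $\Psi$ in $J_2$ and the other modes in $J_5$. Then implement $\Psi$ on $(J_2,J_3,J_4)$, and the identity on $(J_4\cup J_5,J_6,E')$. ∎

All operations so far are linear. The next one uses the fact that an atom cannot hold two excitations.

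**Lemma 5.** There is an implementable channel $\mathcal N$ on $\mathfrak M_1$ that has a Kraus operator $M=\sum_nc_n|n\rangle\langle n|$, diagonal in the photon number basis, with $c_0=c_1=1$ and $|c_2|<1$.

*Proof:* Let $U_\gamma$ be the evolution of the atom with $\beta=0$ and $\lambda=(\sqrt\gamma,0,\dots,0)$. Only the first field is involved, so the others are omitted.

*Slow signals.* For fixed $t_0<t_1$ and $\phi\in\mathfrak F_{[t_0,t_1]}$,
$$U_\gamma(t_1,t_0)(|0\rangle\otimes\phi)\to|0\rangle\otimes\Gamma(-I)\phi\qquad(\gamma\to\infty),\tag{12}$$
where $\Gamma(-I)e(f)=e(-f)$. To see this, take $f$ continuous on $[t_0,t_1]$ and $g=-f$ in (3). Eliminating the excited component gives
$$\dot y_0(t)=\bar f(t)\int_{t_0}^t\gamma e^{-\gamma(t-s)/2}f(s)y_0(s)\,ds,\qquad y_0(t_0)=1.$$
By Gronwall's inequality, $y_0$ and $\dot y_0$ are bounded uniformly in $\gamma$. Every uniform limit point solves $\dot y_0=2|f|^2y_0$, so $y_0(t_1)\to e^{2\|f\|^2}$. For $\phi=e(f)$, the inner product of the two sides of (12) therefore tends to $e^{\|f\|^2}$, which is the squared norm of each. This proves (12).

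*A resonant pulse.* Take $\gamma=1$ on the half-line and $f=1_{[0,1]}$. Write $|n;f\rangle$ for the state of $n$ photons in the mode $f$. After time $1$ the input is the vacuum. By (3), $U_1(1+\tau,1)$ fixes $|0\rangle\otimes\Omega$ and sends $|1\rangle\otimes\Omega$ to
$$e^{-\tau/2}|1\rangle\otimes\Omega+|0\rangle\otimes a^\dagger\big(e^{-(t-1)/2}1_{[1,1+\tau]}\big)\Omega.$$
Consequently,
$$U_1(\tau)(|0\rangle\otimes\phi)\to|0\rangle\otimes V\phi\qquad(\tau\to\infty)\tag{13}$$
for an isometry $V:\Gamma(\mathbb Cf)\to\Gamma(L^2[0,\infty))$. Vectors in its range have at most one photon in $(1,\infty)$.

The evolution conserves the total number of excitations, so $V$ preserves photon number. In particular, $V\Omega=\Omega$ and $V|1;f\rangle=|1;g\rangle$ for a unit vector $g$. For the input $|1;f\rangle$, the excited amplitude solves $\dot y_1=-y_1/2-1$ on $[0,1]$ with $y_1(0)=0$. Thus $y_1(1)\neq0$, and $g$ does not vanish on $(1,\infty)$. It follows that $|2;g\rangle$ has a nonzero component with two photons in $(1,\infty)$.

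Put $c_n=\langle n;g|V|n;f\rangle$. Then $c_0=c_1=1$ and $|c_2|<1$. Let $\mathcal N$ be $\mathrm{Ad}\,V$ followed by the partial trace over all modes orthogonal to $g$. The Kraus operator associated with the vacuum of those modes is $M$.

*Implementation.* Split $J$ as $J_1<[t_0,t_1]<J_2$. For large $\gamma$, put $f_\gamma(t)=\sqrt\gamma f(\gamma(t-t_0))$. Let $g_\gamma$ be the normalized restriction of $\sqrt\gamma g(\gamma(t-t_0))$ to $[t_0,t_1]$. Compose the following four elements of $\mathcal S$:

1. Move the input register to $f_\gamma$, using $(E,J_1,[t_0,t_1])$.
2. Apply the atom $U_\gamma$.
3. Multiply the first field by $-1$ outside $[t_0,t_1]$, using Lemma 2(ii).
4. Move $g_\gamma$ to the output register, using $([t_0,t_1],J_2,E')$.

Factor $U_\gamma(T)=U_\gamma(T,t_1)U_\gamma(t_1,t_0)U_\gamma(t_0,0)$, and rescale the middle interval to $[0,\gamma(t_1-t_0)]\subset[0,\infty)$. In these coordinates the state after step 1 does not depend on $\gamma$, the middle factor is $U_1(\gamma(t_1-t_0))$, and $g_\gamma\to g$. The middle factor converges by (13). The outer factors converge by (12), and step 3 cancels their signs. Hence the composition tends to $\widehat{\mathcal N}$. ∎

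Let $\mathfrak Q_p\subset\mathfrak M_p$ be the subspace with at most one photon in each mode. It is a space of $p$ qubits.

**Lemma 6.** For every channel $\Psi$ from $\mathfrak Q_p$ to $\mathfrak Q_q$, there are implementable channels $\Psi_n$ from $\mathfrak M_p$ to $\mathfrak M_q$ such that $\Psi_n(\rho)\to\Psi(\rho)$ for all $\rho$ supported on $\mathfrak Q_p$.

*Proof:* By Lemma 4, the class of channels with this property is closed under composition and under tensoring with the identity. It contains the permutations of qubits, the addition of a qubit in the state $|0\rangle$, and the discarding of a qubit, since these are restrictions of channels $\Pi_c$. By Stinespring's theorem, it remains to obtain the unitaries.

On $\mathfrak M_2$, let $B$ be either $za_1^\dagger+\bar za_1$ or $a_1^\dagger a_2+a_2^\dagger a_1$. In both cases $\mathrm{Ad}\,e^{-i\delta B}$ is implementable. Let $P$ be the projection onto $\mathfrak Q_2$. The operator $M\otimes M$ equals $1$ on $\mathfrak Q_2$ and equals $c_2$ on the range of $(I-P)BP$. Set
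$$X=-\frac{ic_2}{1-c_2}(I-P)BP,\qquad\text{so that}\qquad c_2\big(X-i(I-P)BP\big)=X.$$
Vectors with finitely many photons lie in the domain of $B^2$. Comparing first-order terms therefore gives, uniformly for unit vectors $\psi\in\mathfrak Q_2$,
$$(M\otimes M)e^{-i\delta B}(I+\delta X)\psi=(I+\delta X)e^{-i\delta PBP}\psi+O(\delta^2).$$
Since $(M\otimes M)e^{-i\delta B}$ is a contraction, iteration with $\delta=s/n$ yields
$$\big((M\otimes M)e^{-isB/n}\big)^n\psi\to e^{-isPBP}\psi.$$
The operator on the left is a Kraus operator of the implementable channel $\big((\mathcal N\otimes\mathcal N)\,\mathrm{Ad}\,e^{-isB/n}\big)^n$. The limit has norm one, so the total weight of the other Kraus operators tends to zero. Thus $\mathrm{Ad}\,e^{-isPBP}$ belongs to the class.

The first choice of $B$ gives rotations that generate all one-qubit gates. The second gives $PBP=\frac12(\sigma_1\otimes\sigma_1+\sigma_2\otimes\sigma_2)$, in terms of the Pauli matrices. Multiplying this gate by its conjugate under $\sigma_1\otimes I$ gives $e^{-is\sigma_1\otimes\sigma_1}$. At $s=\pi/4$ this is the controlled-NOT gate up to one-qubit gates. These gates generate every unitary on finitely many qubits, up to a phase [3]. ∎

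## IV. Physical Realizability

A controller is usually specified by what it should do to its inputs, with the choice of internal variables left open. The following notion of realizability therefore refers only to the input-output channel.

**Definition 2.** A channel $\Phi$ on $\mathfrak F$ is *approximately realizable by two-level cascades* if $\Phi\in\mathcal S$. Equivalently, for every $\varepsilon>0$ and every finite set of states $\rho$ of the input field and a reference system, there is a cascade of atoms (6) whose channel $\Phi'$ satisfies
$$\|(\Phi'\otimes\mathrm{id})(\rho)-(\Phi\otimes\mathrm{id})(\rho)\|_1<\varepsilon$$
for all $\rho$ in the set.

The proof of the main result uses the following factorization [5, Theorem 3]. Consider a channel with $n$ finite-dimensional inputs and outputs, such that for each $k$ the state of the first $k$ outputs depends only on the state of the first $k$ inputs. Then it is a succession of $n$ channels, the $k$th of which maps input $k$ and memory $k-1$ to output $k$ and memory $k$. The memories are finite-dimensional, and memories $0$ and $n$ are trivial.

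**Theorem 1.** Let $T<\infty$, $m\ge1$ and $\beta_0>0$. A channel on $\mathfrak F$ is approximately realizable by two-level cascades if and only if it is causal.

*Proof:* Cascades are causal. If $\Phi_n\to\Phi$, then $\Phi_n^*(X)\to\Phi^*(X)$ weakly, and $B(\mathfrak F_{[0,t]})\otimes I$ is weakly closed. So every element of $\mathcal S$ is causal.

Conversely, let $\Phi$ be causal. Fix $n\ge2$ and put $h=T/n$. Divide the $k$th slot $[(k-1)h,kh]$ into five intervals
$$I_k<J_k<F_k<G_k<J_k',\qquad |I_k|=h(1-1/n).$$
The register $\iota_kz=\chi_{I_k}z$, $z\in\mathbb C^m$, identifies $\mathfrak Q_m$ with a subspace of the Fock space of the slot. Let $\mathcal E_k$ be the inclusion channel. Let $\mathcal R_k$ be a channel in the opposite direction with $\mathcal R_k\mathcal E_k=\mathrm{id}$; for example, test for the subspace and return the vacuum if the test fails. Denote by $\mathfrak Q^{(n)}\subset\mathfrak F$ the tensor product of the $n$ subspaces.

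Since $\Phi$ is causal, the channel
$$\Psi=(\mathcal R_1\otimes\dots\otimes\mathcal R_n)\,\Phi\,(\mathcal E_1\otimes\dots\otimes\mathcal E_n)$$
satisfies the hypothesis of the factorization. Let $\Psi^{(1)},\dots,\Psi^{(n)}$ be its factors, with the memories embedded in spaces of qubits.

For $k=1,\dots,n$ in this order, implement an approximation of $\Psi^{(k)}$ from Lemma 6 on the triple
$$(F_{k-1}\cup I_k,\ J_k,\ F_k\cup G_k),\qquad F_0=\varnothing.$$
Input $k$ is read from $\iota_k$, and the old memory from $F_{k-1}$. The new memory is written in $F_k$, and output $k$ in $G_k$. This step touches neither the earlier outputs nor the later inputs. After all $n$ steps, move output $k$ to the register $\iota_{k+1}$ by means of $(G_k,J'_k,I_{k+1})$, for each $k<n$. Finally, erase everything outside $I_2\cup\dots\cup I_n$.

Let $\Delta_n$ be the channel on $\mathfrak F$ that applies $\mathcal R_1\otimes\dots\otimes\mathcal R_n$, discards the last factor, embeds factor $k$ by $\mathcal E_{k+1}$, and puts the first slot in the vacuum. As the approximations from Lemma 6 improve, the channel just constructed tends to $\Delta_n\Phi$ on operators supported on $\mathfrak Q^{(n)}$. That space is finite-dimensional, so there is $\Phi_n\in\mathcal S$ with
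$$\|\Phi_n(\rho)-\Delta_n\Phi(\rho)\|_1\le\tfrac1n\|\rho\|_1\qquad\text{for all }\rho\text{ supported on }\mathfrak Q^{(n)}.\tag{14}$$

It remains to let $n\to\infty$. For continuous $f$, define
$$e_n(f)=\bigotimes_{k=1}^n\Big(\Omega+\sqrt h\,a^\dagger\big(\iota_kf(kh)\big)\Omega\Big)\in\mathfrak Q^{(n)}.$$
Both $\|e_n(f)\|^2$ and $\langle e_n(f),e(f)\rangle$ have the form $\prod_k\big(1+h|f(kh)|^2+o(h)\big)$, with $o(h)$ uniform in $k$. Both tend to $e^{\|f\|^2}$, so $e_n(f)\to e(f)$.

Let $e'_n(f)$ be the same product with every factor moved to the next slot, the last factor dropped, and the vacuum in the first slot. By uniform continuity of $f$, the same computation gives $e'_n(f)\to e(f)$. For $\rho_n=|e_n(f)\rangle\langle e_n(g)|$,
$$\Delta_n(\rho_n)=(1+O(h))\,|e'_n(f)\rangle\langle e'_n(g)|\to\rho_{f,g}.$$
Since $\rho_n\to\rho_{f,g}$, this shows $\Delta_n\to\mathrm{id}$. Applying (14) to $\rho_n$ now gives $\Phi_n(\rho_{f,g})\to\Phi(\rho_{f,g})$. Hence $\Phi\in\mathcal S$. ∎

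In particular, the channel of any system (2) is a limit of cascades, whatever its dimension and internal interactions. If the system has further vacuum inputs whose outputs are discarded, its channel on the remaining fields is still causal. The approximating cascades do not need those further inputs.

The approximation cannot be made exact, or uniform over inputs entangled with a reference. Consider the causal channel that replaces every input by the vacuum, and a maximally entangled input of Schmidt rank $d$. The target output has $d$ equal nonzero eigenvalues, whereas the output of a cascade of $N$ atoms has rank at most $2^N$. Their distance in trace norm is at least $2(1-2^N/d)$. The hypothesis $\beta_0>0$ is also needed, since undriven cascades fix the vacuum.

## V. Preservation of Canonical Commutation Relations

In [6], [14], realizability is compared with the preservation of commutation relations among internal variables. At the input-output level, the corresponding requirement is that the output field obey (1).

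**Definition 3.** An *adapted output preserving the commutation relations* is a strongly continuous family of unitaries $Y(u)$, $u\in\mathfrak k$, on a space $\mathfrak h\otimes\mathfrak F$, such that

i. $Y(u)Y(v)=e^{-i\,\mathrm{Im}\langle u,v\rangle}Y(u+v)$ for all $u,v$;

ii. $Y(u)\in B(\mathfrak h\otimes\mathfrak F_{[0,t]})\otimes I$ whenever $u\in\mathfrak k_{[0,t]}$.

Every system (2) has such an output, namely $Y(u)=U(T)^\dagger D(u)U(T)$. The definition does not assume a Hamiltonian, a state equation or a unitary evolution. For example, it admits the ideal broadband squeezer $Y(u)=D(r\,\mathrm{Re}\,u+ir^{-1}\mathrm{Im}\,u)$ with $r>1$, whose vacuum output is not a density operator on $\mathfrak F$. Convergence is therefore stated for characteristic functions.

**Theorem 2.** Let $Y$ be as in Definition 3, and let $\sigma$ be a density operator on $\mathfrak h$. There are cascades whose channels $\Phi_n$ satisfy
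$$\mathrm{Tr}[D(u)\Phi_n(\rho)]\to\mathrm{Tr}[Y(u)(\sigma\otimes\rho)]$$
for every $u\in\mathfrak k$ and every density operator $\rho$ on $\mathfrak F$.

*Proof:* Divide $[0,T]$ into $n$ equal slots and put $p=m(n-1)$. Let $\iota,\iota':\mathbb C^p\to\mathfrak k$ be the registers formed by the normalized indicators of slots $1,\dots,n-1$ and of slots $2,\dots,n$, respectively. By the Stone–von Neumann theorem, there is a normal unital representation $\pi$ of $B(\mathfrak M_p)$ with $\pi(D(z))=Y(\iota z)$. Let $\pi_*$ be its predual, and define the channel $\Psi_n(\rho)=\Pi_{\iota'}\pi_*(\sigma\otimes\rho)$. Then
$$\mathrm{Tr}[D(u)\Psi_n(\rho)]=e^{-\|u-\iota'\iota'^\dagger u\|^2/2}\,\mathrm{Tr}[Y(\iota\iota'^\dagger u)(\sigma\otimes\rho)].\tag{15}$$

If $u$ is supported in $[0,t]$, then so is $\iota\iota'^\dagger u$. The Weyl operators of $\mathfrak k_{[0,t]}$ span an ultraweakly dense subspace of $B(\mathfrak F_{[0,t]})$. Thus (15) and condition (ii) show that $\Psi_n$ is causal.

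By Theorem 1, choose a cascade $\Phi_n$ within $1/n$ of $\Psi_n$ on the first $n$ members of a fixed dense sequence of states. Then $\|\Phi_n(\rho)-\Psi_n(\rho)\|_1\to0$ for every $\rho$. Both $\iota'\iota'^\dagger u$ and $\iota\iota'^\dagger u$ tend to $u$, so the claim follows from (15). ∎

## VI. Coherent Feedback

Theorem 1 concerns input states that are fixed in advance. In a feedback loop without delay, the input of the controller depends on its own output up to the present instant. This section shows that the approximation remains valid there.

A *controller* $K$ consists of a Hilbert space $\mathfrak h$, a unit vector $\xi\in\mathfrak h$, and unitaries $U(t)$ on $\mathfrak h\otimes\mathfrak F_{[0,t]}$ such that $U(T)U(t)^\dagger$ commutes with $B(\mathfrak F_{[0,t]})$. Its channel (5) is causal. This covers every evolution with the factorization $U(T)=U(T,t)U(t)$ of Section II, including those of linear quantum controllers. Private noise fields may be included in $\mathfrak h$.

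A *plant* has a Hilbert space $\mathfrak p$, a bounded Hamiltonian $\mathcal H_P$, and two bounded coupling vectors $L^s$ and $L^a$. The fields meet the plant through $L^s$, pass through the controller, and meet the plant again through $L^a$.

Let $U_a$ solve (2) for $(L^a,\mathcal H_P)$. Put $X_j(t)=U_a(t)^\dagger L_j^sU_a(t)$ and
$$\tilde L_j(t)=U(t)^\dagger X_j(t)U(t)=U(T)^\dagger X_j(t)U(T).$$
These operators and their adjoints are bounded, adapted and strongly continuous in $t$. The closed loop is defined by $U_{\rm cl}(t)=U_a(t)U(t)R(t)$, where
$$dR=\sum_j\big(\tilde L_j\,dW_j^\dagger-\tilde L_j^\dagger\,dW_j-\tfrac12\tilde L_j^\dagger\tilde L_j\,dt\big)R,\qquad R(0)=I.\tag{16}$$

By (4), the $k$th term of the Picard series of (16), applied to $\xi\otimes\eta\otimes e(f)$ with $f$ bounded, has norm $O(C^k/\sqrt{k!})$. The constants do not depend on the controller. The quantum Itô formula shows that the sum $R(t)$ is an isometry. If the controller has bounded parameters $(L,\mathcal H)$, the same formula shows that $U_{\rm cl}$ solves (2) for the usual series product $(L^a,\mathcal H_P)\triangleleft(L,\mathcal H)\triangleleft(L^s,0)$ of [11].

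For a state $\rho$ on $\mathfrak p\otimes\mathfrak F$, let $\rho_K(t)$ be the reduced state of $U_{\rm cl}(t)(|\xi\rangle\langle\xi|\otimes\rho)U_{\rm cl}(t)^\dagger$ on $\mathfrak p\otimes\mathfrak F_{[0,t]}$.

**Theorem 3.** Suppose that the channels of controllers $K_n$ converge to the channel of a controller $K_\infty$. Then, for every plant with bounded operators, every $\rho$ and every $t\le T$,
$$\|\rho_{K_n}(t)-\rho_{K_\infty}(t)\|_1\to0.$$

*Proof:* For $n\in\mathbb N\cup\{\infty\}$, write $U_n=U_n(T)$, and let $\Phi_n$ be the channel of $K_n$. Consider bounded families $x=(x_n)$ with $x_n\in\mathfrak h_n\otimes\mathfrak p\otimes\mathfrak F$, under the seminorm
$$\|x\|_*=\|x_\infty\|+\limsup_{n\to\infty}\|x_n\|.$$
Call $x$ *elementary* if it is a finite sum
$$x_n=\sum_iU_n^\dagger Y_iU_n(\xi_n\otimes\phi_i),$$
with $Y_i\in B(\mathfrak p\otimes\mathfrak F)$ and $\phi_i\in\mathfrak p\otimes\mathfrak F$ independent of $n$. Call $x$ *regular* if it is a limit of elementary families.

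For regular $x$ and $x'$,
$$\mathrm{Tr}_{\mathfrak h_n}|U_nx_n\rangle\langle U_nx'_n|\ \to\ \mathrm{Tr}_{\mathfrak h_\infty}|U_\infty x_\infty\rangle\langle U_\infty x'_\infty|\tag{17}$$
in trace norm. Indeed, for elementary families the left side is $\sum_{i,l}Y_i\,(\mathrm{id}\otimes\Phi_n)(|\phi_i\rangle\langle\phi'_l|)\,Y_l'^\dagger$, which converges by hypothesis. The general case follows because the trace norm of the left side is at most $\|x_n\|\|x_n'\|$. In particular, $\|x_n\|\to\|x_\infty\|$ for regular $x$.

Fix $\eta\in\mathfrak p$ and a bounded $f$. Say that a vector is *of type $t$* if it has $e(P_{[t,T]}f)$ as a tensor factor in $\mathfrak F_{[t,T]}$. Let $\mathcal V_t$ consist of the families of type $t$ that are limits of elementary families with $Y_i\in B(\mathfrak p\otimes\mathfrak F_{[0,t]})$ and $\phi_i$ of type $t$. The spaces $\mathcal V_t$ increase with $t$, and $\mathcal V_t$ is invariant under $(U_n^\dagger YU_n)$ for $Y\in B(\mathfrak p\otimes\mathfrak F_{[0,t]})$.

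Let $Q$ be an integrator as in (4), and let $s<s'\le t$. The increment $Q(s')-Q(s)$ is bounded on vectors of type $s$, uniformly in $n$, and maps them to vectors of type $t$. It commutes with $U_n^\dagger YU_n=U_n(s)^\dagger YU_n(s)$ for $Y\in B(\mathfrak p\otimes\mathfrak F_{[0,s]})$. Therefore it maps $\mathcal V_s$ into $\mathcal V_t$.

Let $x_n^k(t)$ be the $k$th Picard term of (16) applied to $\xi_n\otimes\eta\otimes e(f)$. It will be shown by induction that $x^k(t)\in\mathcal V_t$. This is clear for $k=0$. The family $x^{k+1}(t)$ is a finite sum of integrals, against integrators $Q$, of families
$$y_n(s)=U_n^\dagger Y(s)U_n\,x_n^k(s),\qquad Y\in\{X_j,\ -X_j^\dagger,\ -\tfrac12X_j^\dagger X_j\}.$$
By the induction hypothesis, $y(s)\in\mathcal V_s$. The vectors $y_n(s)$ are uniformly bounded, and continuous in $s$ for each $n$.

Take a partition of $[0,t]$, and let $[s]$ be the left endpoint of the cell containing $s$. The Riemann sum $\sum_i(Q(s_{i+1})-Q(s_i))\,y(s_i)$ belongs to $\mathcal V_t$. By (4), the squared distance of its $n$th member from the integral is at most
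$$C\int_0^t\|y_n(s)-y_n([s])\|^2\,ds.$$
The family $y(s)-y([s])$ is regular. By dominated convergence, this bound tends as $n\to\infty$ to its value at $n=\infty$. That value tends to zero with the mesh. Hence the Riemann sums converge in $\|\cdot\|_*$, and $x^{k+1}(t)\in\mathcal V_t$.

The Picard series converges uniformly in $n$, so $x_n=R_n(t)(\xi_n\otimes\eta\otimes e(f))$ is regular. Apply (17) to two such families, conjugate by $U_a(t)$, and trace out $\mathfrak F_{[t,T]}$. In the result, $U_n(T)$ may be replaced by $U_n(t)$, by the definition of a controller. This proves the claim for $\rho=|\eta\otimes e(f)\rangle\langle\eta'\otimes e(g)|$, and these operators are total. ∎

**Corollary 1.** Fix a plant with bounded operators, a state $\rho$, and bounded self-adjoint operators $C_0$ on $\mathfrak p$ and $C_T$ on $\mathfrak p\otimes\mathfrak F$. The cost
$$\mathcal J(K)=\int_0^T\mathrm{Tr}[C_0\,\rho_K(t)]\,dt+\mathrm{Tr}[C_T\,\rho_K(T)]$$
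has the same infimum over cascades of atoms (6) as over all controllers. This remains true if both classes may act only on a prescribed subset of the fields.

*Proof:* Given a controller, apply Theorem 1 to its channel on the prescribed fields, and tensor with the identity on the others. By Theorem 3 and dominated convergence, the costs of the resulting cascades converge to its cost. ∎

## VII. Conclusions

On a finite horizon, the limits of cascades of driven two-level atoms were shown to be exactly the causal channels. Every adapted output that preserves the commutation relations, in continuous Weyl form, was obtained as a limit in distribution of cascade outputs. For bounded plants and costs, the optimal coherent feedback performance can therefore be approached by choosing only a list of atomic couplings and drives, with no realizability equations left to impose.

The proof uses nested limits, and gives no estimate of the number of atoms or of the largest coupling. Such estimates remain open, as do the case of equal couplings and approximation that is uniform over an infinite horizon.
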